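# THE RETRAINING COST OF COUNTERFACTUAL FAIRNESS BY DATA AUGMENTATION WITH A BLACK-BOX LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou, Bai & Inouye obtain exact Counterfactual Fairness (CF) by averaging predictions over true counterfactuals at test time. They leave open whether using the same counterfactuals only as training data reduces unfairness. We determine how far the latter approach can go for squared loss, a binary attribute and a known invertible causal model, at the population level. A procedure may adaptively reweight, relabel and augment the data given to a learner whose model class is unknown. At test time it may apply any function to the attribute and the fitted models' outputs. The goal is Total Effect at most $\varepsilon$, with error within $\varepsilon$ of the best fair model in the class. For convex classes, deterministic procedures need $\Theta(1/\varepsilon)$ fits in the worst case, and the lower bound already holds for linear regression. For arbitrary classes the answer is $\Theta(1/\varepsilon^2)$, even with randomization. With a true counterfactual at test time, one fit suffices.

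## 1 INTRODUCTION

Counterfactual Fairness asks that a prediction be unaffected by an intervention on the sensitive attribute (Kusner et al., 2017). A practitioner who can generate counterfactuals may use them at two stages. Postprocessing for CF (PCF) evaluates a model on each test input and its counterfactual, then averages. Counterfactual Data Augmentation (CDA) adds counterfactuals to the training set. CDA is attractive because it works with an unmodified training routine and needs no counterfactual generator in deployment.

Zhou et al. (2024a) study both. They prove that PCF with true counterfactuals is exactly fair. Their experiments with CDA, which use logistic and ridge regression, are inconclusive, and their Section 3 notes that they have no proof that CDA helps even with the true generator. Later work shows that label-preserving augmentation and PCF have the same optimum when the predictor is unrestricted (Zhou et al., 2024b). That result does not cover a restricted class, such as linear heads on a frozen representation.

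One might hope to repair CDA through a better augmentation ratio, better counterfactual labels, repeated training or ensembling. This leads to our question: *how fair can a black-box learner be made by changing only its training data?* We answer it for squared loss and a known invertible causal model, when the deployed predictor reads the features only through the fitted models. Our contributions are as follows:

1. We show that CDA with true counterfactuals can be both less fair and less accurate than ordinary training (Section 3.1).

2. We prove lower bounds for arbitrary training sets, losses and rules for combining models. After $T$ rounds, a deterministic procedure can be forced to have Total Effect $\Omega(1/T)$ on a linear class, unless its error is nearly trivial (Section 3.2). On a finite class the bound is $\Omega(1/\sqrt T)$, even for randomized procedures (Section 3.3). Both classes contain an exactly fair model with nontrivial accuracy.

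3. We match these rates, for all convex classes and all classes respectively, by changing only the labels of the augmented data (Section 4).

The lower bounds are the main contribution, while the algorithms adapt classical dual methods. Related works are discussed in Appendix A, and the remaining proofs are in Appendix B.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $A\in\{0,1\}$ be the sensitive attribute, with both values having positive probability. Let $U$ be exogenous noise independent of $A$, let $X=F_X(U,A)$ be the features, and let $Y$ be a square-integrable target. As in Zhou et al. (2024a), each $F_X(\cdot,a)$ is invertible. We write $X_a=F_X(U,a)$.

We identify a predictor $\phi$ with the pair of functions $\phi_a(u)=\phi(F_X(u,a),a)$. On square-integrable pairs we use
$$\langle \phi,\psi\rangle=\tfrac12\,\mathbb E[\phi_0\psi_0+\phi_1\psi_1].$$
Let $S\phi$ be the pair whose two components equal $(\phi_0+\phi_1)/2$, and let $N=I-S$. These are complementary orthogonal projections.

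### 2.2 COUNTERFACTUAL FAIRNESS

**Metrics.** We use the population Total Effect and root mean squared error:
$$\mathrm{TE}(\phi)=\mathbb E|\phi_0(U)-\phi_1(U)|,\qquad \mathrm{Error}(\phi)=\big(\mathbb E(\phi(X,A)-Y)^2\big)^{1/2}.$$
A predictor is *fair* if its TE is zero. Every class $\mathcal H$ below consists of square-integrable predictors. When it has a fair member, $\mathrm{OPT}$ denotes the infimum of Error over its fair members.

**Methods.** Empirical Risk Minimization (ERM) fits $\mathcal H$ to $(X,A,Y)$. CDA fits it to the equal mixture of $(X_0,0,Y)$ and $(X_1,1,Y)$. PCF with equal weights turns a model $h$ into $Sh$, which requires the counterfactual of the test input.

### 2.3 RETRAINING PROCEDURES

A training example involves only one of the components $h_0,h_1$. Hence every weighted training set, with any labels and any per-example loss, defines an objective
$$\mathcal L_0(h_0)+\mathcal L_1(h_1).\tag{1}$$
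We call any objective of this form a *request*. The learner answers with a minimizer over $\mathcal H$, and each answer counts as one *fit*.

Our hard classes are products $\mathcal H_0\times\mathcal H_1$. The learner then minimizes the two terms separately, breaking ties by a fixed order in each group. Requests must have well-defined answers. In Section 3.2 this is required for every pair of subspaces, as holds for weighted least squares and ridge regression.

**Definition 2.1.** *A $T$-round retraining procedure knows the causal model, including the law of $Y$, but not $\mathcal H$. In each round it submits $J$ requests, which may depend on all functions returned in earlier rounds. It then chooses measurable maps $\Psi_0,\Psi_1$ and deploys*
$$\phi(x,a)=\Psi_a\big(h^1(x,a),\dots,h^{JT}(x,a)\big),$$
*where the $h^i$ are the returned models. Unless stated otherwise, $J=1$.*

This covers every augmentation ratio and every choice of counterfactual labels. It also covers self-distillation, boosting, stacking and separate models for each group. Some restriction on test-time access to $x$ is necessary, since otherwise the procedure could run the counterfactual generator itself.

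## 3 LIMITS OF TRAINING WITH COUNTERFACTUALS

### 3.1 AUGMENTATION CAN CREATE UNFAIRNESS

**Example 3.1.** Let $A$ be uniform and let $U=(s,t)$ be two independent uniform signs. Set
$$X_0=2s+t,\qquad X_1=s-2t,\qquad Y=3s-t-X=X_{1-A}.$$
Each $X_a$ determines $U$. Moreover $\mathbb EX_a=0$, $\mathbb EX_a^2=5$ and $\mathbb EX_0X_1=0$.

Consider least squares on $(1,x,a)$. The target is orthogonal to all three regressors, so ERM returns $0$, with TE $0$ and Error $\sqrt5$. In the augmented data, the feature has variance $5$ and covariance $5/2$ with the label, and both remain centered within each group. CDA therefore returns $x/2$, with TE $3/2$ and Error $5/2$. It is worse in both metrics.

### 3.2 LINEAR CLASSES

We next bound what any deterministic repair can achieve. Let $U\sim\mathcal N(0,I_d)$ and $Y=\operatorname{sign}(e_0^\top U)$ for a known unit vector $e_0$. For subspaces $V_0,V_1\subseteq\mathbb R^d$, define
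$$\mathcal H(V_0,V_1)=\{h:\ h_a(u)=\beta_a^\top u,\ \beta_a\in V_a\}.$$
This is linear regression on a fixed representation that is hidden from the procedure. The best constant predictor has Error $1$.

**Theorem 3.2.** *Let $T,J\ge1$ and $d\ge 2JT+T+2$. For every deterministic $T$-round procedure with $J$ requests per round, there is a class $\mathcal H(V_0,V_1)$ with $\mathrm{OPT}<0.83$ on which the deployed predictor satisfies*
$$\mathrm{Error}(\phi)+(2T+2)\,\mathrm{TE}(\phi)\ \ge\ 1.$$

Any improvement over a constant thus costs a proportional amount of unfairness. In particular, an exactly fair output is no better than a constant. The inequality does not involve $J$, so training models in parallel does not help in the worst case.

Here $A$ has no effect on $Y$. The labels that CDA copies are therefore correct, and the Bayes predictor is itself fair. The obstruction is that the learner never compares the two members of a pair.

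Randomization does not help either, provided that the learner has an arbitrarily small numerical tolerance and the combination rule has a bounded Lipschitz constant. Call a learner *$\eta$-approximate* if each answer $\beta$ for group $a$ satisfies $\mathcal L_a(\beta)\le\min_{V_a}\mathcal L_a$ and $\operatorname{dist}(\beta,V_a)\le\eta\|\beta\|$. Its choice among such answers may depend on the round.

**Theorem 3.3.** *Fix $T,J\ge1$ and $\Lambda,\eta>0$, and let $d$ be sufficiently large. Consider a randomized procedure whose maps $\Psi_a$ are $\Lambda$-Lipschitz functions of the standardized outputs $\beta^\top u/\|\beta\|$, with zero answers omitted. There are a class $\mathcal H(V_0,V_1)$ with $\mathrm{OPT}<0.83$ and an $\eta$-approximate learner such that, with probability at least $0.9$,*
$$\mathrm{Error}(\phi)+(2T+2)\,\mathrm{TE}(\phi)\ \ge\ 1-\eta.$$

### 3.3 NONCONVEX CLASSES

Without convexity the cost is quadratically larger. This bound needs neither a tolerance nor a Lipschitz condition.

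**Theorem 3.4.** *For every $T\ge1$ there is a causal model, with $Y\in\{\pm1\}$ a function of $U$, that has the following property. For every randomized procedure making $T$ fits, there is a class of size $O(T^2\log^2(2T))$ with $\mathrm{OPT}<0.78$ on which, with probability at least $0.9$,*
$$\mathrm{Error}(\phi)+12\sqrt T\;\mathrm{TE}(\phi)\ \ge\ 1.$$

All three theorems hold for any invertible $F_X$. If the groups have disjoint feature supports, the hard models can be written as functions of $x$ alone. Flipping the input $a$ at test time then gives no additional information.

## 4 FAIR ALGORITHMS WITH OPTIMAL RETRAINING COST

Throughout this section, $\mathcal H$ has a fair member and the least-squares minimizers exist. We first record what a test-time counterfactual provides.

**Proposition 4.1.** *If $h$ is the CDA fit, then $\mathrm{TE}(Sh)=0$ and $\mathrm{Error}(Sh)\le\mathrm{OPT}$.*

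Without that counterfactual, we shift the two labels of each training pair in opposite directions to offset the unfairness of earlier fits. The shifts are computed from earlier predictions on the pair, so $U$ need not be recovered. The first round is ordinary CDA.

---

**Algorithm 1** CDA with label feedback

**Input:** number of fits $T$; mode *plain* or *accelerated*

Set $c_t=1$ (plain) or $c_t=(t+1)/2$ (accelerated). Set $C_t=\sum_{s\le t}c_s$ and $D^0=q^0=0$.

**for** $t=1,\dots,T$ **do**

1. Set $z^t=D^{t-1}$ (plain) or $z^t=(C_{t-1}q^{t-1}+c_tD^{t-1})/C_t$ (accelerated).
2. Fit $h^t$ by least squares on the augmented data, giving $(X_a,a)$ the label $Y-z^t_a(U)$.
3. Set $D^t=D^{t-1}+c_tNh^t$ and $q^t=z^t+Nh^t$.

**Output:** $\phi=C_T^{-1}\sum_t c_th^t$

---

**Theorem 4.2.** *Let $\sigma^2=\mathrm{OPT}^2-\mathbb E\operatorname{Var}(Y\mid U)$. Algorithm 1 satisfies*
$$\mathrm{TE}(\phi)\le2\gamma_T\sigma,\qquad \mathrm{Error}(\phi)\le\mathrm{OPT}+\gamma_T\sigma.$$
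*Here $\gamma_T=1/\sqrt T$ in plain mode for any $\mathcal H$, and $\gamma_T=2/(T+1)$ in accelerated mode for convex $\mathcal H$.*

Combining this with Section 3 gives the optimal rates.

**Corollary 4.3.** *Over instances with $\mathrm{OPT}\le1$, consider the worst-case number of fits that a retraining procedure needs to ensure $\mathrm{TE}\le\varepsilon$ and $\mathrm{Error}\le\mathrm{OPT}+\varepsilon$. As $\varepsilon\to0$, this number is*

- *$\Theta(1/\varepsilon)$ for deterministic procedures on convex classes, and also on linear classes;*
- *$\Theta(1/\varepsilon^2)$ on arbitrary classes, whether the procedure is deterministic or succeeds with probability $1/2$.*

*The lower bounds persist if Error may be as large as $\mathrm{OPT}+0.1$.*

Indeed, with this allowance Theorem 3.2 forces $(2T+2)\varepsilon\ge0.07$, and Theorem 3.4 forces $12\sqrt T\varepsilon\ge0.12$.

The corollary also separates augmentation from pairwise regularization, such as that of Garg et al. (2019). Adding $\lambda\|Nh\|^2$ to the CDA objective gives the guarantee of Theorem 4.2, with $\lambda^{-1/2}$ in place of $\gamma_T$, in a single fit (Appendix B.4). This penalty is not of the form (1), and our bounds give the cost of imitating it through data.

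## 5 CONCLUSION AND FUTURE WORKS

The exact fairness of PCF cannot in general be moved to training time when the learner is a black box, even with complete causal knowledge. Approximate fairness can be, at a cost that depends on whether the class is convex.

Two questions remain. First, we have not proved the linear lower bound for randomized procedures with an exact learner and unrestricted combination rules. Second, our results are worst-case population statements in which the class grows with $T$. Finite-sample versions, and conditions on a representation that permit fewer fits, would be useful.

## A RELATED WORKS

**Data Augmentation.** The closest comparison of augmentation with pairwise regularization is by Yang et al. (2022). They show a gap in sample efficiency for a single fit of a well-specified model. Klintebäck et al. (2026) and Tahmasebi et al. (2026) analyze augmentation with a limited set of group elements. Our gap persists with infinite data, complete augmentation and adaptive retraining.

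**Reductions for Fairness.** Agarwal et al. (2018) enforce $k$ bounded moment constraints to accuracy $\varepsilon$ with $O(\varepsilon^{-4}\log(k+1))$ calls to a cost-sensitive learner. Lower bounds of order $\varepsilon^{-2}$ are classical for methods that output mixtures of oracle answers (Klein & Young, 1999). Such bounds need not survive nonlinear combination, which provably saves rounds in boosting (Alon et al., 2021). Theorems 3.2 and 3.4 allow every combination rule. We know of no earlier lower bound on the number of fits needed for CF.

**Techniques.** Resisting oracles go back to Nemirovski & Yudin (1983). Splitting a chain into odd and even links appears in Arjevani & Shamir (2015) and Woodworth & Srebro (2016), and the latter also use random frames. Those works bound the suboptimality of an output vector. We need an $L^1$ bound for every measurable function of the fitted models. Lemma B.1 supplies it by composing two reflections, followed by a subadditivity argument for rotations in the style of Kindler & O'Donnell (2012).

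Theorem 3.4 combines a rectangle argument, as used for set disjointness (Razborov, 1992), with a coin argument related to that of Impagliazzo et al. (2022). The two modes of Algorithm 1 are a Dykstra-type iteration (Dykstra, 1983) and accelerated dual ascent (Nesterov, 2005).

## B PROOFS

The lower bounds share one observation. If $Y\in\{\pm1\}$ is a function of $U$, then Cauchy–Schwarz and the independence of $A$ and $U$ give
$$\mathrm{Error}(\phi)\ \ge\ \mathbb E[(Y-\phi(X,A))Y]\ \ge\ 1-\max_a|\mathbb E[\phi_aY]|.\tag{2}$$
We may assume that Error is finite, so both $\phi_a$ are square-integrable.

### B.1 PROOF OF THEOREM 3.2

Put $L=T+1$, $\theta=\pi/(4L)$ and $\kappa=\sqrt L\tan\theta$. Given orthonormal vectors $e_0,\dots,e_L$, define
$$n_1=e_1-\kappa e_0,\qquad n_j=e_j-e_{j-1}\quad(2\le j\le L),$$
$$V_a^{s}=\{\beta:\ \beta\perp n_j\text{ for all }1\le j\le s\text{ with }j\equiv a \ (\mathrm{mod}\ 2)\},\qquad V_a=V_a^L.$$

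The vector $\beta^*=e_0+\kappa\sum_{j=1}^Le_j$ lies in $V_0\cap V_1$, so its multiples give fair members of the class. Since $\tan x\le4x/\pi$ on $[0,\pi/4]$, we have $\|\beta^*\|^2=1+L^2\tan^2\theta\le2$. Also $\mathbb E[Y\,\beta^{*\top}U]=\sqrt{2/\pi}$. Taking the best multiple gives
$$\mathrm{OPT}^2\le1-\frac{2}{\pi\|\beta^*\|^2}\le1-\frac1\pi<0.83^2.$$

**Lemma B.1.** *Suppose each $\phi_a$ is integrable and depends on $u$ only through inner products with vectors in $V_a\cap e_L^\perp$. Then $|\mathbb E[\phi_aY]|\le2L\,\mathrm{TE}(\phi)$ for both $a$.*

*Proof.* Put $n_{L+1}=-e_L$. Let $w_a$ be the sum of the $n_j$ with $1\le j\le L+1$ and $j\equiv a\pmod 2$. Then $w_a$ is orthogonal to $V_a\cap e_L^\perp$. Hence $\phi_a\circ R_a=\phi_a$, where $R_a$ is the reflection in the hyperplane $w_a^\perp$.

With $v=\sum_{j=1}^L(-1)^je_j$, we have $w_0=v$ and $w_1=-v-\kappa e_0$. The lines they span meet at angle $\arctan(\kappa/\sqrt L)=\theta$. Thus $Q=R_0R_1$ rotates the plane $\operatorname{span}(v,e_0)$ by $\pm2\theta$ and fixes its orthogonal complement. In particular, $Q^{2L}=-I$ on this plane, so $Y\circ Q^{2L}=-Y$ almost surely.

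Orthogonal maps preserve the law of $U$. Since $\phi_0\circ Q=\phi_0\circ R_1$ and $\phi_1\circ R_1=\phi_1$,
$$\mathbb E|\phi_0\circ Q-\phi_0|\le\mathbb E|\phi_0\circ R_1-\phi_1\circ R_1|+\mathbb E|\phi_1-\phi_0|=2\,\mathrm{TE}(\phi).$$
Telescoping over $2L$ applications of $Q$ gives
$$2|\mathbb E[\phi_0Y]|=\big|\mathbb E[(\phi_0-\phi_0\circ Q^{2L})Y]\big|\le4L\,\mathrm{TE}(\phi).$$
For $\phi_1$, use $R_1R_0$ instead. □

*Proof of Theorem 3.2.* We choose the $e_j$ while the procedure runs. At the start of round $t$, the vectors $e_0,\dots,e_{t-1}$ are fixed. Let $a\equiv t\pmod2$, and proceed in this order.

1. Answer the group-$(1-a)$ part of every request by minimizing over $V_{1-a}^{t-1}$.
2. Choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to all answers so far, including those of step 1.
3. Answer the group-$a$ part of every request by minimizing over $V_a^t$.

After round $T$, choose $e_L$ as in step 2. Each choice imposes at most $2JT+L<d$ linear conditions, so it is possible.

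Consider an answer $\beta$ for group $b$, given when exactly $e_0,\dots,e_s$ were fixed. Call $s$ its *stage*. Then $s\le T$, $s\equiv b\pmod2$, and $\beta$ is the optimum over $V_b^s$. The remaining normals of $V_b$ are $n_{s+2},n_{s+4},\dots$, all of which lie in
$$E_s=\operatorname{span}(e_{s+1},\dots,e_L).$$
By construction $\beta\perp E_s$. Therefore $\beta\in V_b\cap e_L^\perp$.

Since $V_b\subseteq V_b^s$, the vector $\beta$ is also the optimum over $V_b$, including tie-breaking. The run is thus exactly the run of the procedure on the fixed class $\mathcal H(V_0,V_1)$. Lemma B.1 and (2) finish the proof. □

### B.2 PROOF OF THEOREM 3.3

Draw $e_1,\dots,e_L$ in advance as a uniform orthonormal frame in $e_0^\perp$, and answer requests by steps 1 and 3 above.

An answer $\beta$ of stage $s$ is determined by the procedure's coins and $e_1,\dots,e_s$. Conditional on these, $E_s$ is a uniform $(L-s)$-dimensional subspace of a space of dimension $d-s-1$. For $\beta\ne0$, let $r_\beta$ be the projection of $\beta/\|\beta\|$ onto $E_s$, and let $r_\beta=0$ otherwise. Then $\mathbb E\|r_\beta\|^2\le L/(d-L)$.

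There are $2JT$ answer vectors. By Markov's inequality, with probability at least $0.9$,
$$\sum_\beta\|r_\beta\|^2\le\delta^2:=\frac{20JTL}{d-L}.\tag{3}$$
Fix a frame for which (3) has probability at least $0.9$ over the coins.

For a nonzero answer of group $b$, the corrected vector $\beta/\|\beta\|-r_\beta$ is orthogonal to $E_s$. It still lies in $V_b^s$, whose normals are orthogonal to $E_s$. Hence it lies in $V_b\cap e_L^\perp$. If $\delta\le\eta$, all answers are therefore $\eta$-approximate on the event (3). Define the learner to give the described answer whenever it is $\eta$-approximate, and the exact answer otherwise.

On the event (3), replace each standardized vector inside $\Psi_a$ by its corrected version. This changes $\phi_a$ by at most $\Lambda\delta$ in $L^2$, and Lemma B.1 applies to the resulting predictor. Error changes by at most $\Lambda\delta$ and TE by at most $2\Lambda\delta$. By (2),
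$$\mathrm{Error}(\phi)+2L\,\mathrm{TE}(\phi)\ge1-(4L+1)\Lambda\delta.$$
Take $d$ so large that both $\delta$ and $(4L+1)\Lambda\delta$ are at most $\eta$. □

### B.3 PROOF OF THEOREM 3.4

Choose an integer $M\ge3$ with $7T\ln M\le M/10$ and $M=O(T\log(2T))$. Put $K=M^2$.

Let $\Theta$ be uniform on $[-\pi/2,\pi/2]$. Given $\Theta$, let $B_{i,r}$, for $i\in[M]$ and $r\in[K]$, be independent signs with mean $\sin\Theta$. Set $U=(\Theta,B)$ and $Y=\operatorname{sign}\Theta$. For $r,r'\in[K]^M$, take the product of
$$\mathcal H_0=\{\tfrac2\pi B_{i,r_i}:i\in[M]\},\qquad\mathcal H_1=\{\tfrac2\pi B_{i,r'_i}:i\in[M]\}.$$
This class has $M^2$ members. If $r_i=r_i'$ for some $i$, it has a fair member. Since $\mathbb E[B_{i,r_i}Y]=2/\pi$, that member has Error $\sqrt{1-4/\pi^2}<0.78$.

Call a run *disjoint* if no coordinate of $B$ is returned for both groups.

**Lemma B.2.** *For every randomized procedure making $T$ fits, there are $r,r'$ agreeing in some coordinate for which the run is disjoint with probability at least $0.9$.*

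*Proof.* Fix the coins. Under the law $P$, all entries of $r,r'$ are independent and uniform. The law $P'$ is obtained by also picking a uniform $i\in[M]$ and setting $r_i'=r_i$. If the procedure is undefined on answers that arise only under $P$, extend it arbitrarily.

A transcript $\tau$ lists the $2T$ returned coordinates, so there are at most $(MK)^{2T}=M^{6T}$ transcripts. A transcript determines the requests. A given answer occurs exactly when it is present in the class and no other member is preferred to it. These are separate conditions on the individual entries of $r$ or $r'$. The inputs producing $\tau$ therefore form a product set $\prod_iI_i\times\prod_iI_i'$.

Write $\alpha_i=|I_i|/K$ and $\alpha_i'=|I'_i|/K$, so that $P(\tau)=\prod_i\alpha_i\alpha_i'$. If $P(\tau)>0$, then
$$\frac{P'(\tau)}{P(\tau)}=\frac1M\sum_i\frac{|I_i\cap I_i'|/K}{\alpha_i\alpha_i'}\ \ge\ \frac1M\sum_i(\alpha_i+\alpha_i'-1)\ \ge\ 1+\frac{\ln P(\tau)}M.$$
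The last step uses $x-1\ge\ln x$. The total variation distance between the two transcript laws is consequently
$$\sum_\tau(P(\tau)-P'(\tau))_+\le\frac1M\sum_\tau P(\tau)\ln\frac1{P(\tau)}\le\frac{6T\ln M}M.$$

Under $P$, a run fails to be disjoint with probability at most $M/K=1/M$. Under $P'$, this probability is therefore at most $7T\ln M/M\le0.1$. Average over the coins, then fix a suitable input in the support of $P'$. □

**Lemma B.3.** *If $\phi_0$ and $\phi_1$ are functions of disjoint sets of at most $T$ coordinates of $B$ each, then $|\mathbb E[\phi_aY]|\le12\sqrt T\,\mathrm{TE}(\phi)$ for both $a$.*

*Proof.* By symmetry it suffices to treat $a=1$. Define
$$\mu(\theta)=\mathbb E[\phi_1\mid\Theta=\theta],\qquad \rho(\theta)=\mathbb E\big[|\phi_0-\mu(\theta)|\ \big|\ \Theta=\theta\big].$$
Conditional independence and Jensen's inequality give $\mathbb E\rho(\Theta)\le\mathrm{TE}(\phi)$.

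Let $k=\lceil2\sqrt T\rceil$ and $\xi=\pi/(2k)$. Let $P_\theta$ be the conditional law of the coordinates read by $\phi_0$. One coordinate equals $1$ with probability $\sin^2(\pi/4+\theta/2)$, so its laws at $\theta$ and $\theta+\xi$ have Hellinger affinity $\cos(\xi/2)$. Affinities multiply over independent coordinates, and so
$$\mathrm{TV}(P_\theta,P_{\theta+\xi})\le\sqrt{1-\cos^{2T}(\xi/2)}\le\sqrt T\,\xi/2<1/2.$$

For each value $b$ of these coordinates,
$$|\mu(\theta+\xi)-\mu(\theta)|\le|\phi_0(b)-\mu(\theta)|+|\phi_0(b)-\mu(\theta+\xi)|.$$
Sum with weights $\min\{P_\theta(b),P_{\theta+\xi}(b)\}$, whose total is at least $1/2$. This gives
$$|\mu(\theta+\xi)-\mu(\theta)|\le2\rho(\theta)+2\rho(\theta+\xi).$$
Finally, telescope in $k$ steps:
$$|\mathbb E[\phi_1Y]|=\frac1\pi\left|\int_{-\pi/2}^0\big(\mu(\theta+\tfrac\pi2)-\mu(\theta)\big)\,d\theta\right|\le\frac2\pi\sum_{j=0}^{k-1}\int_{-\pi/2}^0\big(\rho(\theta+j\xi)+\rho(\theta+(j+1)\xi)\big)\,d\theta.$$
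All arguments stay in $[-\pi/2,\pi/2]$, so the right side is at most $4k\,\mathbb E\rho(\Theta)\le12\sqrt T\,\mathrm{TE}(\phi)$. □

Theorem 3.4 follows by taking the class from Lemma B.2 and applying Lemma B.3 and (2) to every disjoint run. □

### B.4 PROOFS OF PROPOSITION 4.1 AND THEOREM 4.2

Let $m$ be the pair with both components equal to $\mathbb E[Y\mid U]$. Every fair $g$ satisfies
$$\mathrm{Error}(g)^2=\|g-m\|^2+\mathbb E\operatorname{Var}(Y\mid U).$$
Thus $\sigma^2$ is the infimum of $\|g-m\|^2$ over fair $g\in\mathcal H$. We prove that in both modes
$$\|S\phi-m\|^2+C_T\|N\phi\|^2\le\sigma^2.\tag{4}$$

**Why (4) suffices.** It gives $\mathrm{Error}(S\phi)\le\mathrm{OPT}$, which for $T=1$ in plain mode is Proposition 4.1. Since $\|N\phi\|^2=\frac14\mathbb E(\phi_0-\phi_1)^2$ and $|\phi_a-(S\phi)_a|=\frac12|\phi_0-\phi_1|$, we also have
$$\mathrm{TE}(\phi)\le2\|N\phi\|,\qquad\mathrm{Error}(\phi)\le\mathrm{Error}(S\phi)+\|N\phi\|.$$
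Theorem 4.2 follows because $C_T=T$ in plain mode, and $C_T=T(T+3)/4\ge(T+1)^2/4$ in accelerated mode.

A minimizer of $\|h-m\|^2+\lambda\|Nh\|^2$ satisfies (4) with $\lambda$ in place of $C_T$, by comparison with the fair members of $\mathcal H$. This proves the remark after Corollary 4.3.

To prove (4), note that $z^t,q^t,D^t$ lie in the range of $N$, and that $h^t$ minimizes $\|h-m+z^t\|^2$ over $\mathcal H$.

**Plain mode.** The objective equals $\|Sh-m\|^2+\|Nh+D^{t-1}\|^2$. Comparing $h^t$ with the fair members of $\mathcal H$ gives
$$\|Sh^t-m\|^2+\|D^t\|^2\le\sigma^2+\|D^{t-1}\|^2.$$
Sum over $t$ and divide by $T$. Convexity of the squared norm and $D^T=TN\phi$ give (4).

**Accelerated mode.** For $z$ in the range of $N$, define
$$\ell_h(z)=\|h-m\|^2+2\langle z,h\rangle,\qquad\Gamma(z)=\inf_{h\in\mathcal H}\ell_h(z).$$
Comparison with fair members shows $\Gamma(z)\le\sigma^2$. Also $\Gamma(z^t)=\ell_{h^t}(z^t)$.

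As $h^t$ is the projection of $m-z^t$ onto a convex set, every $h\in\mathcal H$ satisfies $\ell_h(z^t)\ge\Gamma(z^t)+\|h-h^t\|^2$. Therefore
$$\ell_h(q^t)\ge\Gamma(z^t)+\|h-h^t\|^2+2\langle Nh^t,h-h^t\rangle+2\|Nh^t\|^2\ge\Gamma(z^t)+\|Nh^t\|^2.$$
Take the infimum over $h$. Using that $\ell_{h^t}$ is affine and that $C_t\ge c_t^2$, we obtain
$$\begin{aligned}
C_t\Gamma(q^t)&\ge C_{t-1}\ell_{h^t}(q^{t-1})+c_t\ell_{h^t}(D^{t-1})+c_t^2\|Nh^t\|^2\\
&\ge C_{t-1}\Gamma(q^{t-1})+c_t\|h^t-m\|^2+\|D^t\|^2-\|D^{t-1}\|^2.
\end{aligned}$$
Summing over $t$ gives
$$\sum_tc_t\|h^t-m\|^2+\|D^T\|^2\le C_T\Gamma(q^T)\le C_T\sigma^2.$$
Divide by $C_T$. Convexity, $D^T=C_TN\phi$ and $\|S\phi-m\|\le\|\phi-m\|$ give (4). □
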